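# Rationality, Surprise and Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well nearly rational players can be predicted by a forecaster who sees their actions but not their payoffs. For almost every finite game, and every exponential rate at which optimization errors vanish, we give an exact formula for the optimal excess log loss per round. Below a critical rate, the optimal forecasts are the Nash equilibria of smallest support. Above it, they put weight on actions that are not played. At small rates, a deterministic, weakly calibrated algorithm attains the optimum against noisy best responses, to within $O(\log T)$ over $T$ rounds. At large rates, the optimum among calibrated forecasts is the least entropy of a Nash equilibrium.

## 1 Introduction

A Nash equilibrium asks two things of the players: that they optimize against their forecasts, and that those forecasts be right. How much of each can a learning process deliver?

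The known answers lie at two extremes. Kakade and Foster [2004] show that a deterministic, weakly calibrated public forecast leads play to approximate equilibria, provided the players blur their best responses by randomized rounding. Exact equilibria are approached if the blur is removed slowly enough. The positive results of Foster and Young [2003], Noguchi [2015] and Foster and Hart [2018, 2021] also rest on approximate optimization. At the other extreme, Bayesian forecasts of exact optimizers converge to equilibrium, even exponentially fast (Jordan [1991, 1992]). But forecasts of such players cannot in general become correct when there is a continuum of possible payoffs (Jordan [1993], Foster and Young [2001]).

These results show that rationality and prediction conflict. They do not say how much of one must be given up for the other, or which behavior makes the conflict smallest. We answer both questions.

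**The Price of Rationality** We measure the failure of prediction by *surprise*: the log loss of the forecasts, in excess of that of an observer who knows the players' mixed strategies. Suppose optimization errors decay like $e^{-\gamma t}$. We prove that in almost every game $u$ the infimum of the surprise per round, over all learning processes, is

$$R_u(\gamma)=\min_f\ \min_{B\subseteq BR(u,f)}\left\{\gamma\dim B+\log\frac1{f(B)}\right\}.\tag{1}$$

Here $f$ is a mixed profile, $B=\prod_i B_i$ is a set of best responses to $f$, and $\dim B=\sum_i(|B_i|-1)$.

Both terms have a simple meaning. If play stays in $B$, the forecast wastes the mass it puts elsewhere. To keep the players willing to use all of $B$, it must also hold $\dim B$ indifferences to within $e^{-\gamma t}$. This takes fresh digits of the payoffs, which reach the forecaster only as surprises. The main difficulty is to show that the two costs add, since the surprises caused by wasted mass might have carried the digits for free.

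**Nash Equilibrium** The formula does not mention equilibrium. Yet below an explicit critical rate its minimizers are exactly the Nash equilibria of smallest support, and every nearly optimal process forecasts close to one of them most of the time. So the demand that nearly rational play be as predictable as possible yields both Nash equilibrium and a selection among equilibria.

**Calibration** The process that attains (1) at all rates uses actions as messages, and is not meant as a model of behavior. At small rates no such device is needed. We give a deterministic, weakly calibrated algorithm that is optimal when players simply best respond with payoff noise of size $\epsilon_t$. Its total surprise is $\kappa\log(1/\epsilon_T)+O(\log T)$, where $\kappa$ is the least dimension of an equilibrium support. At large rates calibration has a cost: the optimal surprise per round becomes the least entropy of an equilibrium.

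Several tools are borrowed. Lower bounds on log loss for almost every parameter go back to Rissanen [1984], and the term $\gamma\dim B$ is analogous to the data rate needed to control an unstable system (Tatikonda and Mitter [2004]). Communication through play is studied by Hart and Mansour [2010]. Our algorithm combines Jordan's Bayesian fixed point with the defensive forecasting of Vovk et al. [2005].

Throughout, players are myopic, as in Kakade and Foster [2004]. We make no claim of computational efficiency, and we do not determine the optimum for *calibrated* forecasts at intermediate rates.

## 2 The Price of Rationality

There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_iA_i$. A game is a point $u=(u_1,\dots,u_n)$ of $U=[0,1]^d$, where $d=n|A|$. Let $\Delta=\prod_i\Delta(A_i)$, with the $l_1$ norm $|\cdot|$ summed over players.

A *rectangle* is a nonempty set $B=\prod_iB_i\subseteq A$. We write $f(B)=\prod_if_i(B_i)$, and $\Delta_B$ for the face $\prod_i\Delta(B_i)$. An action profile is viewed both as a one-point rectangle and as a vertex of $\Delta$. Let $BR^\delta(u,f)$ be the rectangle of actions whose payoff against $f$ is within $\delta$ of the best, and let $BR=BR^0$.

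### 2.1 Surprise

A *learning process* consists of a forecasting rule and a response rule for each player. The forecast $f_t\in\Delta$ is a function of the history $h_{t-1}=(X_1,\dots,X_{t-1})$ alone. Player $i$'s mixed strategy $\pi_{t,i}$ is a Borel function of $h_{t-1}$ and $u_i$. The profile $X_t$ is drawn from the product $\pi_t$. With two players, this covers arbitrary private forecasting rules that do not depend on payoffs.

The *optimization error* and the *surprise* are

$$\ell_t=\max_i\Big[\max_au_i(a,f_{t,-i})-u_i(\pi_{t,i},f_{t,-i})\Big],\qquad \Sigma_T=\sum_{t=1}^T\log\frac{\pi_t(X_t)}{f_t(X_t)}.$$

The conditional mean of the $t$-th summand is the Kullback–Leibler divergence of $\pi_t$ from $f_t$. In proving lower bounds we may assume that $\Sigma_T$ is always finite. A path of play is *$\gamma$-rational*, for $\gamma>0$, if $\ell_t\le e^{-\gamma t+o(t)}$.

We draw $u$ uniformly from $U$ and then run the process. Thus "almost surely" means: for Lebesgue almost every game, with probability one. Some games must be excluded, since a forecaster could always announce an equilibrium of one fixed game. Unless we say otherwise, constants in $O(\cdot)$ may depend on the game and the path.

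### 2.2 The Frontier

Let $\phi_\gamma(f)$ be the inner minimum in (1). It is lower semicontinuous, because $BR$ has a closed graph, so the outer minimum is attained. For the same reason $R_u(\gamma)$ is lower semicontinuous in $u$.

**Theorem 1.** *(The Price of Rationality)*

*(a) In every learning process, almost surely, for every $\gamma$ for which the path is $\gamma$-rational,*
$$\liminf_T\Sigma_T/T\ge R_u(\gamma).$$

*(b) For all $\gamma,\eta>0$ there is a learning process that almost surely is $\gamma$-rational and satisfies*
$$\limsup_T\Sigma_T/T\le R_u(\gamma)+\eta.$$

Let $c(B)=\min\{\log(1/f(B)):B\subseteq BR(u,f)\}$, with $\min\emptyset=\infty$. Then $R_u(\gamma)=\min_B\{\gamma\dim B+c(B)\}$, which is concave and piecewise linear in $\gamma$.

Let $\kappa=\kappa(u)$ be the least dimension of the support of a Nash equilibrium, and call the equilibria that attain it *sparsest*. If $B\subseteq BR(u,f)$ and $f(B)=1$, then $f$ is an equilibrium. Hence $c(B)>0$ whenever $\dim B<\kappa$, and

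$$\gamma^*(u)=\min_{\dim B<\kappa}\frac{c(B)}{\kappa-\dim B}$$

is positive. It is finite exactly when there is no pure equilibrium.

**Corollary 1.** *(Nash Selection) If $\gamma<\gamma^*(u)$, then $R_u(\gamma)=\kappa\gamma$ and the minimizers of $\phi_\gamma$ are the sparsest equilibria. Moreover, for each $r>0$ there is a constant $C(u,\gamma,r)$ with the following property. In any process, almost surely, if the path is $\gamma$-rational and $\limsup\Sigma_T/T\le\kappa\gamma+\eta$, then the rounds in which $f_t$ is at distance at least $r$ from the sparsest equilibria have upper frequency at most $C\eta$.*

*If $\gamma>\gamma^*(u)$, then $R_u(\gamma)<\kappa\gamma$, and every minimizing pair in (1) has $f(B)<1$.*

For example, take a $2\times2$ game near matching pennies, and let $p\approx1/2$ be the largest probability in its equilibrium. Checking the nine rectangles gives $R_u(\gamma)=\min\{2\gamma,\log(1/p)\}$.

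### 2.3 The Lower Bound

**Lemma 1.** *(Ties Are Rare) Fix $f$, and let $u$ be uniform on an axis-parallel cube of side $s$. Then $\Pr[\dim BR^\delta(u,f)\ge k]\le C(\delta/s)^k$, where $C$ depends only on the action sets.*

*Proof.* The variables $u_i(a,f_{-i})$ are independent. Each has density at most $|A|/s$, since one of its coefficients is at least $1/|A|$. A given rectangle of dimension $k$ therefore lies in $BR^\delta(u,f)$ with probability at most $(2|A|\delta/s)^k$. Sum over rectangles. □

We compare the forecaster with an observer who is told the digits of $u$ shortly after they stop mattering to the players. This observer can remove the forecast's wasted mass, but must still pay for the finer digits. Averaging over the length of the delay makes the two costs refer to the same rectangle.

**Lemma 2.** *(The Costs Add) Almost surely, if the path is $\gamma$-rational and $\psi\le\phi_\gamma$ is a continuous real function on $\Delta$, then $\Sigma_T\ge\sum_{t\le T}\psi(f_t)-o(T)$.*

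*Proof.* Fix integers $m\ge2$ and $L,K\ge1$, and put $\theta=(\log m)/L$. Let $u^{(r)}$ be $u$ truncated to $r$ digits in base $m$. Block $j$ consists of the rounds $(j-1)L<t\le jL$. For $t$ in a block $j>K$, and $0\le l\le K$, define

$$B_t^l=BR^{2m^{-r}}(u^{(r)},f_t),\qquad r=j-l.$$

Truncation changes payoff differences by at most $m^{-r}$, so

$$BR^{m^{-r}}(u,f_t)\subseteq B_t^l\subseteq BR^{3m^{-r}}(u,f_t).\tag{2}$$

Fix a delay $1\le l\le K$, a starting block $j_0>K$ and a horizon $T$, and cut the last block off at $T$. Let $g_t$ be $f_t$ conditioned on $B_t^l$. Before block $j_0$, or if $f_t(B_t^l)=0$, let $g_t$ be uniform. Let $Q$ be the law under which $u$ is uniform and $X_t$ is drawn from $g_t$. Let $\mathcal F_j$ be generated by $u^{(j-l)}$ and the history through block $j$, and put

$$k_j=\max\{\dim B_t^{l-1}:t\text{ in block }j\}.$$

Under $Q$, the likelihood of the first $j$ blocks depends on $u$ only through $u^{(j-l)}$. So, given $\mathcal F_j$, the game is uniform on a cube of side $m^{-(j-l)}$, and the forecasts of block $j$ are known. By (2) and Lemma 1,

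$$Q(k_j\ge k\mid\mathcal F_j)\le CL(3/m)^k,\qquad\text{so}\qquad E_Q[m^{k_j}\mid\mathcal F_j]\le C'L,$$

where $C'$ depends only on the action sets. Since $k_j$ is $\mathcal F_{j+1}$-measurable, the product $Z_T=\prod_{j\ge j_0}m^{k_j}/(C'L)$ has $E_QZ_T\le1$. Under the true law, therefore,

$$E\Big[Z_T\prod_{t\le T}\frac{g_t(X_t)}{\pi_t(X_t)}\Big]\le1.$$

By Markov's inequality and Borel–Cantelli, almost surely, for all large $T$,

$$\sum_{t\le T}\log\frac{\pi_t(X_t)}{g_t(X_t)}\ge\log Z_T-2\log T.\tag{3}$$

This holds simultaneously for the countably many choices of $m,L,K,l,j_0$.

Now suppose the path is $\gamma$-rational and $\theta<\gamma$. In block $j$, the conditional probability that $X_t\notin BR^{m^{-j}}(u,f_t)$ is at most $n\ell_tm^j$, which is summable in $t$. By the conditional Borel–Cantelli lemma and (2), we can choose $j_0$ so that $X_t\in B_t^l$ for all $l$ from block $j_0$ on. In those rounds $g_t(X_t)=f_t(X_t)/f_t(B_t^l)$. Summing over them, (3) gives

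$$\Sigma_T\ge\sum_t\Big[\log\frac1{f_t(B_t^l)}+\theta\dim B_t^{l-1}\Big]-\frac TL\log(C'L)-O(\log T).$$

Average over $l=1,\dots,K$. Replacing $\dim B_t^{l-1}$ by $\dim B_t^l$ changes its average by at most $(\dim A)/K$, because the differences telescope. Thus

$$\Sigma_T\ge\sum_t\frac1K\sum_{l=1}^K\Big[\log\frac1{f_t(B_t^l)}+\gamma\dim B_t^l\Big]-T\Big[\Big(\gamma-\theta+\frac\gamma K\Big)\dim A+\frac{\log(C'L)}L\Big]-O(\log T).$$

Each bracket in the first sum is at least $\psi(f_t)-o(1)$. Otherwise we could pass to a subsequence with $B_t^l=B$ and $f_t\to f$. Then (2) would give $B\subseteq BR(u,f)$, and hence $\phi_\gamma(f)<\psi(f)$.

Finally take $m=\lceil e^{\gamma L}\rceil-1$, so that $\theta<\gamma$. The second bracket is arbitrarily small for large $L$ and $K$. □

Theorem 1(a) is the case $\psi\equiv R_u(\gamma)$. In Corollary 1, the claims about $R_u$ and its minimizers follow from the definition of $\gamma^*$. For the frequency bound, lower semicontinuity gives a $g>0$ such that $\phi_\gamma\ge\kappa\gamma+g$ at distance at least $r/2$ from the minimizers. Let $\psi$ rise from $\kappa\gamma$ to $\kappa\gamma+g$ as this distance goes from $r/2$ to $r$. Lemma 2 gives the bound with $C=1/g$.

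### 2.4 Attaining the Bound

For each rectangle $B$, fix actions $b_i\in B_i$ and define

$$v_B^u(f)_{i,a}=u_i(a,f_{-i})-u_i(b_i,f_{-i}),\qquad a\in B_i.$$

Ignoring the zero entries with $a=b_i$, this is a map into $\mathbb R^{\dim B}$. Call an interior point $u$ of $U$ *generic* if, for all rectangles $B$ and $S$, zero is a regular value of $v_B^u$ on the relative interior of $\Delta_S$. The following is the argument of Harsanyi [1973].

**Lemma 3.** *Almost every game is generic. A generic game has finitely many equilibria. If $x$ is one of them, with support $S$, then $BR(u,x)=S$ and the derivative of $v_S^u$ along $\Delta_S$ is invertible at $x$.*

*Proof.* Adding constants to the functions $u_i(a,\cdot)$ translates $v_B^u$ by an arbitrary vector, so the first claim follows from the theorems of Sard and Fubini. For $B=BR(u,x)\supseteq S$, surjectivity of the derivative forces $\dim B\le\dim S$. So $B=S$ and the derivative is invertible. Nearby equilibria must have the same support, so $x$ is isolated. Compactness gives finiteness. □

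*Proof of Theorem 1(b).* We first build a plan that works near a given generic game $u$.

*Choosing the forecast.* Among the pairs $(f,B)$ minimizing (1), take one with $\dim B$ least, and put $k_i=|B_i|-1$. Whenever $k_i>0$,

$$\max_{a\in B_i}f_i(a)/f_i(B_i)<e^{-\gamma k_i},\tag{4}$$

since otherwise we could shrink $B_i$ to one action at no cost.

Let $S$ be the support of $f$, let $B'=BR(u,f)$, and let $\bar f$ be the uniform profile. By genericity, the map $(y,s)\mapsto v_{B'}^u((1-s)y+s\bar f)$, with $y\in\Delta_S$, has a surjective $y$-derivative at $(f,0)$. By the implicit function theorem, for small $s>0$ it takes any sufficiently small value at some $y$ near $f$. Choose a value that ties the actions of each $B_i$ and makes the rest of $B_i'$ strictly worse. This gives a fully mixed $f^0$, as close to $f$ as we like, with $BR(u,f^0)=B$. The derivative $\nabla v_B^u(f^0)$ is still surjective. Let $G$ be a right inverse of it.

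Take a ball $O$ around $f^0$, inside $\Delta$, on which (4) holds with a uniform margin and

$$\gamma\dim B+\log(1/f(B))\le R_u(\gamma)+\eta/3.$$

Put $m=\lceil e^{\gamma L}\rceil$ and $N_i=(2m)^{k_i}$. For large $L$ we have $\sum_i\log(2N_i)\le L(\gamma\dim B+\eta/3)$. By (4) we may also assume that, for $f\in O$ and $k_i>0$, every word in $B_i^L$ has probability at most $1/(2N_i)$ under $f_i(\cdot\mid B_i)^{\otimes L}$. Filling classes greedily then partitions $B_i^L$ into $N_i$ classes, each of probability at least $1/(2N_i)$. When $k_i=0$ this is trivial.

Now shrink $O$, and choose $r>0$ and an open neighborhood $\mathcal N$ of $u$, so that $O$ contains $f^0+G[-2r,2r]^{\dim B}$ and every $u'\in\mathcal N$ satisfies:

1. On $O$, actions outside $B_i$ are worse than those in $B_i$.
2. On $O$, the $l_\infty$ operator norm of $I-\nabla v_B^{u'}G$ is at most $1/(2m)$.
3. $\|v_B^{u'}(f^0)\|_\infty\le r$ and $R_{u'}(\gamma)\ge R_u(\gamma)-\eta/3$.

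*Holding the ties.* Let the true game be $u'\in\mathcal N$. Play proceeds in blocks $j=0,1,\dots$ of $L$ rounds, with a constant forecast $f^j$ in block $j$. Inductively, $\|v_B^{u'}(f^j)\|_\infty\le rm^{-j}$.

Divide $[-rm^{-j},rm^{-j}]$ into $2m$ equal intervals. Player $i$ notes which interval contains each of her $k_i$ coordinates, which is one of $N_i$ messages. She draws her actions for the block from $(f_i^j)^{\otimes L}$, conditioned on the class of that message. The forecaster reads off the vector $\hat v$ of interval midpoints and sets $f^{j+1}=f^j-G\hat v$. The iterates stay in $O$, and by property 2,

$$\|v_B^{u'}(f^{j+1})\|_\infty\le\|v_B^{u'}(f^j)-\hat v\|_\infty+\frac{\|\hat v\|_\infty}{2m}\le rm^{-j-1}.$$

So $\ell_t\le2rm^{-j}$ in block $j$, and play is $\gamma$-rational. The surprise in that block is at most

$$L\log\frac1{f^j(B)}+\sum_i\log(2N_i)\le L\,(R_{u'}(\gamma)+\eta).$$

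*Starting.* Countably many of the sets $\mathcal N$ cover the generic games. At first the forecast is uniform, and the players spell out binary digits of their payoffs with their actions. This stops once all games consistent with the digits lie in one of these sets, and the plan of the first such set is then followed. In a generic game this takes finitely many rounds, so it affects neither rate. □

## 3 Calibrated Learning

A forecasting rule is *weakly calibrated* if, for every sequence of action profiles and every Lipschitz function $w$ on $\Delta$,

$$\frac1T\sum_{t\le T}w(f_t)(X_t-f_t)\to0.$$

It is *uniformly* so if the convergence is uniform over sequences. This is the definition of Kakade and Foster [2004], applied to profiles of mixed strategies as in Foster and Hart [2021].

### 3.1 Using Noisy Best Responses

A *schedule* is a nonincreasing sequence $\epsilon_t\in(0,1]$ that tends to zero. Players take *noisy best responses* if player $i$ maximizes $u_i(a,f_{t,-i})+\epsilon_t\xi_a$, where the $\xi_a$ are fresh, private, independent and uniform on $[0,1]$. Such payoff shocks are standard in learning models (Fudenberg and Kreps [1993]). Only $\epsilon_t$-best responses are ever played, so $\ell_t\le\epsilon_t$.

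**Theorem 2.** *(Optimal Nash Convergence) There is a positive function $\gamma_0\le\gamma^*$ on generic games such that, for every schedule, the following hold almost surely on the event that $\limsup_t\log(\epsilon_t/\epsilon_{t+1})<\gamma_0(u)$.*

*(a) Every process with $\ell_t\le\epsilon_t$ has $\Sigma_T\ge\kappa\log(1/\epsilon_T)-(\kappa+8)\log T$ for all large $T$.*

*(b) There is a deterministic, uniformly weakly calibrated rule, depending only on the action sets and the schedule, against which noisy best responses give*
$$\Sigma_T=\kappa\log(1/\epsilon_T)+O(\log T).$$
*Its forecasts satisfy $|f_t-x|=O(t\epsilon_t)$ and converge to a sparsest equilibrium $x$, apart from a fixed set of rounds containing at most $\log T$ of the first $T$.*

If $\epsilon_{t+1}/\epsilon_t\to1$, the hypothesis holds in almost every game. Lemma 4 below then shows that the mixed strategies also approach the equilibrium, in the sense that $\frac1T\sum_{t\le T}|\pi_t-x|\to0$.

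For fast schedules a different invariant takes over. Let $H(f)$ be the sum of the entropies of the $f_i$, and let $H^*(u)$ be its minimum over Nash equilibria.

**Theorem 3.** *(The Price of Calibration)*

*(a) If the forecasting rule is weakly calibrated, then almost surely every $\gamma$-rational path has $\liminf\Sigma_T/T\ge\min\{\gamma,H^*(u)\}$.*

*(b) For every schedule, however fast, there is a deterministic, uniformly weakly calibrated rule against which noisy best responses almost surely give $\limsup\Sigma_T/T\le H^*(u)$.*

So the calibrated optimum is exactly $H^*(u)$ once $\gamma\ge H^*(u)$. Near matching pennies this is about $\log4$, twice the unconstrained optimum. Both parts (b) are proved in Section 4.

### 3.2 The Lower Bounds

**Lemma 4.** *Almost surely, for all large $T$ and all $0\le s<T$,*
$$\frac1{4n}\sum_{s<t\le T}|\pi_t-f_t|^2\le\Sigma_T-\Sigma_s+6\log T.$$

*Proof.* Any two distributions satisfy $\sum_a\sqrt{p(a)q(a)}\le\exp(-|p-q|^2/8)$. Applying this to each player, the conditional mean of $\sqrt{f_t(X_t)/\pi_t(X_t)}$ is at most $\exp(-|\pi_t-f_t|^2/(8n))$. Hence

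$$E\exp\Big(\frac1{8n}\sum_{s<t\le T}|\pi_t-f_t|^2-\frac12(\Sigma_T-\Sigma_s)\Big)\le1.$$

The claim fails for a given pair $(s,T)$ with probability at most $T^{-3}$. Apply Borel–Cantelli. □

**Lemma 5.** *(Ties Are Expensive) Fix $k$ and a positive sequence $\delta_t$. Almost surely, for all large $t$, if $\dim BR^{\delta_t}(u,f_t)\ge k$ then $\Sigma_{t-1}\ge k\log(1/\delta_t)-2\log t$.*

*Proof.* Let $F(h)=\prod_{s<t}f_s(X_s)$, which is a probability distribution on histories $h$ of length $t-1$. If the conclusion fails for $(u,h)$, then $h$ has probability at most $t^{-2}\delta_t^{-k}F(h)$ in the game $u$. For each $h$, Lemma 1 bounds the volume of the games satisfying the hypothesis by $C\delta_t^k$. The total probability of failure is thus at most $Ct^{-2}$. □

*Proof of Theorem 2(a).* Let $p$ be the least positive probability used in any equilibrium of $u$. Call a round *accurate* if $|\pi_t-f_t|\le\eta$. By compactness we can choose $\eta=\eta(u)>0$ so that, in every late accurate round, $\pi_t$ is within $p/2$ of an equilibrium. Each action in its support then has probability at least $p/2$, and so is a $(2\epsilon_t/p)$-best response. Lemma 5, with $\delta_t=t\epsilon_t$, gives

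$$\Sigma_{t-1}\ge\kappa\log(1/\epsilon_t)-(\kappa+2)\log t$$

in all late accurate rounds.

Require $\kappa\gamma_0<\eta^2/(4n)$. If there are infinitely many accurate rounds, let $s$ be the last one up to $T$. By Lemma 4, for large $T$,

$$\Sigma_T-\Sigma_{s-1}\ge\frac{\eta^2}{4n}(T-s)-6\log T\ge\kappa\log\frac{\epsilon_s}{\epsilon_T}-6\log T.$$

Adding the two bounds proves the claim. If there are only finitely many, Lemma 4 gives $\Sigma_T\ge\eta^2T/(4n)-O(\log T)$, which is more than enough. □

*Proof of Theorem 3(a).* If $H^*=0$, use Lemma 4. Otherwise fix a rational $0<\theta<\min\{\gamma,H^*\}$ and put $B_t=BR^{e^{-\theta t}}(u,f_t)$. As in Lemma 2, $\pi_t(B_t)\to1$ and $X_t\in B_t$ for all large $t$.

Apply calibration to the test functions $\max_{a'}u_i(a',f_{-i})-u_i(a,f_{-i})$. These tend to zero at the actions actually played. So the gain from deviating from $f_t$ tends to zero on average, and $H(f_t)\ge H^*-o(1)$ outside a set of rounds of density zero.

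Next apply calibration to the functions $\log(1/\max\{f_i(a),\eta\})$, and let $\eta\to0$. Uniformly in $s\le T$, this gives

$$\sum_{s<t\le T}\log\frac1{f_t(X_t)}\ge\sum_{s<t\le T}H(f_t)-o(T)\ge(T-s)H^*-o(T).$$

Let $s$ be the last round up to $T$ with $\dim B_s\ge1$, or zero if there is none. Lemmas 4 and 5 give $\Sigma_s\ge\theta s-o(T)$. After round $s$ each $B_t$ is a single profile, so $\sum_{s<t\le T}\log\pi_t(X_t)=o(T)$. Hence $\Sigma_T\ge\theta T-o(T)$. □

## 4 A Least Surprising Calibrated Algorithm

The algorithm aims at a target equilibrium $x(u)$ of each generic game. For Theorem 2 this is a sparsest equilibrium, and for Theorem 3 it is one of least entropy. Here and below, ties are broken lexicographically. Thus $x(u)$ is a Borel function that depends only on the set of equilibria.

### 4.1 The Algorithm: Forecast the Posterior Fixed Point

Put $\alpha_t=\epsilon_t/(2t^2)$ and $\iota_t(y)=(1-\alpha_t)y+\alpha_t\bar f$, where $\bar f$ is the uniform profile. There are three ingredients.

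*Probes.* Let $q_1,q_2,\dots$ list the fully mixed rational profiles, each infinitely often. Fix increasing times $t_j\ge\prod_{k\le j}1/\min_{a\in A}q_k(a)$. Since $|A|\ge4$, we have $t_j\ge4^j$.

*Bets.* Let $\beta_1,\beta_2,\dots$ be uniformly dense among the continuous maps $\Delta\to\mathbb R^{\sum_i|A_i|}$ with entries bounded by $1/(4n)$. Define

$$M_t=\sum_k2^{-k}\prod_{s\le t}\big(1+\beta_k(f_s)\cdot(X_s-f_s)\big).$$

Every factor lies in $[1/2,3/2]$. We have $M_t=M_{t-1}(1+\bar\beta_t(f_t)\cdot(X_t-f_t))$, where $\bar\beta_t$ is a weighted average of the $\beta_k$. It is continuous and is known before round $t$.

*The posterior.* Let $\mu_t$ be the posterior on $U$ given $h_{t-1}$, under the uniform prior and noisy best responses. After a history of probability zero, use the prior. Let $\Phi_t(f)\in\Delta$ be the posterior mean of the noisy best response to $f$. It is continuous in $f$. Since $\mu_t$ is a product over players, the law of $X_t$ given $h_{t-1}$ alone is the product $\Phi_t(f_t)$.

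Let $\hat x_t$ be the posterior mean of $x(u)$, and let $\hat S_t$ be the most probable support of $x(u)$. For $y\in\Delta_{\hat S_t}$, define $\Psi_t(y)$ by taking $\Phi_t(\iota_t(y))$ and moving each player's mass outside $\hat S_t$ to her first action in $\hat S_t$.

In round $t$, the algorithm takes the first step that applies:

1. *Probe.* If $t=t_j$, forecast $q_j$.
2. *Defend.* If $M_{t-1}>t$, forecast $\iota_t(y)$, where $y$ is a fixed point of $y\mapsto\mathrm{Proj}_\Delta(y+\bar\beta_t(\iota_t(y)))$ and the projection is Euclidean.
3. *Ordinary round.* Forecast $\iota_t(y)$, where $y$ is the fixed point of $\Psi_t$ nearest to $\hat x_t$.

Both fixed points exist by Brouwer's theorem. In an ordinary round,

$$f_t(a)\ge(1-\alpha_t)^n\,\Phi_t(f_t)(a)\qquad\text{for all }a\in\hat S_t.\tag{5}$$

### 4.2 The Analysis of the Algorithm

**Lemma 6.** *(Calibration) The algorithm is uniformly weakly calibrated.*

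*Proof.* When it defends, $\bar\beta_t(f_t)\cdot(X-y)\le0$ for every profile $X$, so $M_t\le(1+\alpha_t)M_{t-1}$. An ordinary round ends with $M_t\le3t/2$, and there are at most $\log_4T$ probes up to time $T$. Thus $M_T=O(T^2)$, uniformly over sequences.

Fix a test function $w$, scaled so that $|w|\le1$, a coordinate $(i,a)$, a sign, and a small $\eta>0$. Choose $\beta_k$ within $\eta^2$ of the map that is $\pm\eta w$ in this coordinate and zero in the others. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\pm\eta\sum_{t\le T}w(f_t)(X_t-f_t)_{i,a}\le k\log2+\log M_T+O(\eta^2T).$$

Divide by $\eta T$, let $T\to\infty$, and then let $\eta\to0$. □

From now on the players take noisy best responses, and all statements hold almost surely. Write $x=x(u)$, and let $S$ be its support and $p$ its least positive probability. Let $W$ be the tangent space of $\Delta_S$. For any $u'$, write $v^{u'}=v_S^{u'}$, and let $J^{u'}$ be its derivative along $W$ at $x$, with blocks $J_i^{u'}$. Put $J=J^u$.

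By martingale convergence, $\mu_t$ converges weakly to the posterior $\mu_\infty$ given the entire history.

**Lemma 7.** *(Identification) For $\mu_\infty$-almost every $u'$, we have $x(u')=x$ and $J_i^{u'}=\lambda_iJ_i$ with $\lambda_i>0$. Consequently $\hat x_t\to x$, and $\hat S_t=S$ for all large $t$.*

*Proof.* Almost every game has a unique best response to each $q_j$, and late repetitions of that probe reveal it. So $\mu_\infty$ is concentrated on generic games $u'$ with the same best responses as $u$ at every $q_j$. By density and continuity, an action that is the unique best response to some $f$ in $u$ is a best response to $f$ in $u'$.

Suppose $a\in S_i$ uniquely maximizes $(Jz)_{i,\cdot}$ for some $z\in W$. Then in $u$ it is the unique best response to $x+sz$ for small $s>0$. Since $J$ is invertible, every $a\in S_i$ arises in this way. Letting $s\to0$ shows that $x$ is an equilibrium of $u'$, and that $a$ maximizes $(J^{u'}z)_{i,\cdot}$. The same argument applies to every equilibrium of either game. So the two games have the same equilibria, and $x(u')=x$.

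Take distinct $a,a'\in S_i$. On a nonempty, relatively open part of the hyperplane $(Jz)_{i,a}=(Jz)_{i,a'}$, these two actions are the only maximizers. Approaching from both sides shows that they tie under $J^{u'}$ there too. Hence the linear form $(J^{u'}z)_{i,a}-(J^{u'}z)_{i,a'}$ is a nonnegative multiple of $(Jz)_{i,a}-(Jz)_{i,a'}$. The multiple is nonzero because $J^{u'}$ is invertible. For any three actions, one of these forms is the sum of two independent ones, so all the multiples for player $i$ agree.

The last sentence of the lemma follows from martingale convergence. □

Define

$$\rho_t=\max_{i,\ a\in S_i}\ \min\{\epsilon_s+|f_s-x|:s<t,\ X_{s,i}=a\}.$$

Clearly $\rho_t\ge\epsilon_t$. Also $\rho_t\to0$, because each $a\in S_i$ is the unique best response to probes arbitrarily near $x$.

**Lemma 8.** *(Localization) In ordinary rounds, $|f_t-x|=O(\rho_t)$.*

*Proof.* This is immediate if $\dim S=0$, so assume otherwise. For $\mu_t$-almost every $u'$, each past action $X_{s,i}$ was an $\epsilon_s$-best response to $f_s$. So each $a\in S_i$ is a $\rho_t$-best response to $x$ in $u'$, and $\|v^{u'}(x)\|_\infty\le\rho_t$. For $y=x+z\in\Delta_S$, it follows that

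$$v^{u'}(\iota_t(y))=J^{u'}z+O(\rho_t+\|z\|^2),\tag{6}$$

uniformly in $u'$, where $\|\cdot\|$ is the Euclidean norm. For small $z$, every probability $y_i(a)$ with $a\in S_i$ is at least $p/2$. Since $J$ is invertible, there is then a $c=c(u)>0$ with

$$\sum_i\Big[\max_{a\in S_i}(Jz)_{i,a}-\sum_{a\in S_i}y_i(a)(Jz)_{i,a}\Big]\ge c\|z\|.\tag{7}$$

Fix a small $\eta>0$. Let $\mathcal G$ be the open set of games $u'$ such that, for each $i$:

1. $\|J_i^{u'}/\lambda_i-J_i\|<\eta$ for some $\lambda_i>\lambda$.
2. Against $x$, every action outside $S_i$ is worse than every action in $S_i$ by more than $\lambda$.

By Lemmas 3 and 7, we can choose $\lambda>0$ with $\mu_\infty(\mathcal G)>1-\eta$. Then $\mu_t(\mathcal G)>1-\eta$ for large $t$.

Choose $C$ large and $r$ small in terms of $\eta\lambda$, and suppose $C\rho_t\le\|z\|\le r$. By (6), in almost every game of $\mathcal G$, player $i$ responds to $\iota_t(y)$ only with actions $a\in S_i$ for which $(Jz)_{i,a}$ is within $O(\eta)\|z\|$ of its maximum. The other games have total weight below $\eta$. With (7), this gives

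$$\sum_{i,\ a\in S_i}(Jz)_{i,a}\,(\Psi_t(y)-y)_{i,a}\ge(c-O(\eta))\|z\|>0.\tag{8}$$

Here the constant in $O(\eta)$ depends only on $u$, so a sufficiently small $\eta$ could be fixed in advance.

Thus $\Psi_t$ has no fixed point with $C\rho_t\le\|z\|\le r$. To find one inside, define $g(z)\in W$ by

$$g(z)\cdot z'=\sum_{i,a}(Jz')_{i,a}(\Psi_t(y)-y)_{i,a}\qquad\text{for all }z'\in W.$$

By (8), $g$ points outward on the sphere of radius $C\rho_t$, so by Brouwer's theorem it has a zero in that ball. Since $J$ is invertible, this zero gives a fixed point of $\Psi_t$.

As $\hat x_t\to x$ and $\rho_t\to0$, the fixed point nearest to $\hat x_t$ is eventually within $r$ of $x$, and hence within $C\rho_t$. Applying $\iota_t$ moves it by $O(\epsilon_t)$. □

In particular, ordinary forecasts converge to $x$. Since $BR(u,x)=S$, we have $X_t\in S$ in all late ordinary rounds, so (5) applies to $X_t$.

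**Lemma 9.** *The algorithm defends only finitely often.*

*Proof.* Let $r_t=f_t(X_t)/\Phi_t(f_t)(X_t)$ in ordinary rounds, $r_t=2/3$ in probes, and $r_t=1/(1+\alpha_t)$ in defenses. Then $M_t\prod_{s\le t}r_s$ is a nonnegative supermartingale with respect to the histories, so it is almost surely bounded. All the $r_t$ are positive, and $r_t\ge(1-\alpha_t)^n$ in late ordinary rounds. Hence $M_t=O((3/2)^{\log_4t})=o(t)$. □

### 4.3 Completing the Proofs

*Proof of Theorem 3(b).* By the choice of the $t_j$, the probes contribute at most $\log T$ to $\sum_{t\le T}\log(1/f_t(X_t))$. In the other rounds $f_t\to x$, and eventually $X_t\in S$. By calibration, each player's empirical frequencies converge to $x_i$. Therefore

$$\Sigma_T\le\sum_{t\le T}\log\frac1{f_t(X_t)}=TH(x)+o(T).\qquad\square$$

For Theorem 2(b) we have $\dim S=\kappa$. Let $\Lambda_T$ be the maximum of $1$ and the ratios $|f_t-x|/\epsilon_t$ over ordinary rounds $t\le T$. It measures how far the forecasts lag behind the noise. We show that a small lag implies a small surprise, and then that a small surprise implies a smaller lag.

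**Lemma 10.** *(Surprise Bound) For all large $T$,*
$$\Sigma_T\le\kappa\log(1/\epsilon_T)+(5d+2)\log(T\Lambda_T).$$

*Proof.* Put $\zeta=T^{-5}/\Lambda_T$, and consider the games $u+\omega$ with

$$\|\omega\|_\infty\le\zeta,\qquad\|v^\omega(x)\|_\infty\le\zeta\epsilon_T.$$

For large $T$ these lie in $U$. The linear map $\omega\mapsto v^\omega(x)$ has rank $\kappa$, so their volume is at least a constant times $\zeta^d\epsilon_T^\kappa$.

We claim that, along the realized history, their responses are within $O(T^{-4})$ of $\pi_t$ in every round $t\le T$. Changing the payoff of each action by at most $s$ changes a noisy best response by $O(s/\epsilon_t)$. There are three cases.

1. In any fixed finite set of rounds, including all defenses, the difference is $O(\zeta)$.
2. In late ordinary rounds, both games use only actions in $S$. The difference is $O(\|v^\omega(f_t)\|_\infty/\epsilon_t)$, and $\|v^\omega(f_t)\|_\infty\le\zeta\epsilon_T+2\zeta|f_t-x|\le3T^{-5}\epsilon_t$.
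3. By Lemma 1 and Borel–Cantelli, best responses to $q_j$ in $u$ have margin above $j^{-2}$ for all large $j$. If $\epsilon_{t_j}\le j^{-2}/2$, both games play the same pure profile. Otherwise the difference is $O(\zeta j^2)$, where $j\le\log T$.

This proves the claim. Borel–Cantelli also gives $\pi_t(X_t)\ge t^{-2}$ for all large $t$. So each of these games gives $h_T$ at least $(1-O(T^{-2}))^T\ge1/2$ times its likelihood under $u$. Integrating over them,

$$\prod_{t\le T}\Phi_t(f_t)(X_t)\ge c\,\zeta^d\epsilon_T^\kappa\prod_{t\le T}\pi_t(X_t)$$

for some $c>0$. By (5), Lemma 9 and the choice of the $t_j$, the left side is $O(T)\prod_{t\le T}f_t(X_t)$. Take logarithms. □

*Proof of Theorem 2(b).* By Lemmas 6, 8 and 10, and part (a), it remains to show that $\Lambda_T=O(T)$.

Combine Lemma 10 at time $T$, part (a) at time $T-N$, and Lemma 4. For large $T$ and every $N\le T/2$, we get

$$\sum_{T-N<t\le T}|\pi_t-f_t|^2\le4n\kappa\gamma_0N+C_1\log(T\Lambda_T),\tag{9}$$

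where $C_1$ depends only on the action sets.

Call a round *good* if it is ordinary and $\pi_{t,i}(a)\ge p/2$ for all $i$ and $a\in S_i$. We need three facts.

First, a late ordinary round that is not good has $|\pi_t-f_t|\ge p/4$, because $f_t\to x$.

Second, in a good round every action of $S$ is an $\epsilon_t$-best response, so $\|v^u(f_t)\|_\infty\le\epsilon_t$. Now $f_t$ is within $O(\epsilon_t)$ of $\Delta_S$, it tends to $x$, and $J$ is invertible. Hence $|f_t-x|=O(\epsilon_t)$ in good rounds.

Third, for large $T$, every action of $S$ is played in any $\lceil(6/p)\log T\rceil$ successive good rounds up to time $T$. Indeed, a given run misses a given action with probability at most $T^{-3}$, and there are at most $T$ runs.

Take $N=\lceil C_2\log(T\Lambda_T)\rceil$. Choose $C_2$ large and then $\gamma_0$ small, in terms of $p$ and the action sets only, with $C_2\gamma_0\le1/4$. Since $\Lambda_T\le2n/\epsilon_T=O(e^{\gamma_0T})$, we have $N\le T/2$ for large $T$. By (9) and the first fact, the number of rounds in $(T-N,T]$ that are not good is at most

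$$16p^{-2}\big(4n\kappa\gamma_0N+C_1\log(T\Lambda_T)\big)+\log T\le N/2.$$

By the third fact, every action of $S$ is played in a good round of this window. By the second,

$$\rho_{T+1}=O(\epsilon_{T-N})=O(e^{\gamma_0N}\epsilon_{T+1})=O\big(\sqrt{T\Lambda_T}\,\epsilon_{T+1}\big).$$

Lemma 8 now gives a constant $C$ such that $\Lambda_{T+1}\le\max\{\Lambda_T,C\sqrt{T\Lambda_T}\}$ for all large $T$. For any $C'\ge C^2$, this recursion preserves the inequality $\Lambda_T\le C'T$. So $\Lambda_T=O(T)$, and Theorem 2 is proved. □
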